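\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Derivation of the Distribution of the Leading Eigenvalue of a Single Spiked Complex Singular $F$-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the largest root test for a rank-one Gaussian signal in $m$-dimensional complex colored Gaussian noise, with $n<m$ signal bearing samples and $p\geq m$ noise-only samples. Dharmawansa, Atapattu, Evans, and Sithamparanathan expressed the c.d.f.\ of the test statistic through two determinants of order $p-m+1$. We give a short proof of their formula over its whole parameter range, and correct a misprint in its constant. The spike is treated as a change of measure on one Gaussian vector, which alters one column of a Vandermonde determinant. The c.d.f.\ is then the determinant of a block triangular matrix. The only eigenvalue law that we quote is the classical one for two non-singular white Wishart matrices, without its normalizing constant. Singular matrix densities, unitary group integrals, contour integrals, and Selberg's integral are not evaluated or quoted. The same computation covers the null hypothesis. For $p=m$, it reduces the c.d.f.\ to one elementary term, from which the exact receiver operating characteristic (ROC) follows at once.
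\end{abstract}

\begin{IEEEkeywords}
Change of measure, colored noise, detection, $F$-matrix, Jacobi polynomials, largest eigenvalue, sample deficiency, spiked covariance
\end{IEEEkeywords}

\section{Introduction}

A receiver that does not know its noise covariance can estimate it from signal free data and use the estimate to whiten its observations. The largest eigenvalue of the whitened sample covariance matrix, or $F$-matrix, is then a standard statistic for detecting a rank-one signal \cite{NS,JN}. In the complex Gaussian model, its law depends on the dimension $m$, the number $n$ of signal bearing samples, the number $p\geq m$ of noise-only samples, and the strength $\eta$ of the spike that the signal adds to the covariance.

For $n\geq m$, Chamain \emph{et al.} \cite{CDAT} wrote the cumulative distribution function (c.d.f.) of this statistic as a determinant of order $p-m+1$. For $n<m$, the $F$-matrix is singular. Shimizu and Hashiguchi \cite{SH} used Jacobians on spaces of rank deficient matrices to obtain its eigenvalue density, and gave the c.d.f.\ as a hypergeometric function of a matrix argument. Dharmawansa, Atapattu, Evans, and Sithamparanathan \cite[Theorem 3]{DAES} then found an explicit formula for a single spike, with determinants of order $p-m+1$. That formula is our subject.

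The proof in \cite{DAES}, which is the only one that we know of, starts from the singular density of \cite{SH}. It converts a Stiefel manifold integral into a unitary integral, and then into the contour integral of \cite{Mo,Wang}. The residues, one of them at a pole of order $m-n$, lead to two families of $n$-fold integrals. These are evaluated with a formula of Mehta \cite{Mehta}, which contains a Selberg constant, and with a confluent limit. The resulting terms are individually singular at $\eta=0$, so the null case is derived separately.

\textbf{We prove the same formula, for all $p\geq m>n\geq 1$ and $\eta>0$, from one change of measure and one block triangular determinant.} Three observations make the proof short.
\begin{enumerate}
\item The eigenvalues depend only on the subspace spanned by $m$ Gaussian vectors, and the spike changes the law of just one of them. Comparing that vector with a standard Gaussian vector of the subspace gives the likelihood ratio. This replaces the singular density, the group integral, and the residues.
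\item The likelihood ratio multiplies one column of a Vandermonde determinant by a power series. If this series is kept whole, there is a single multiple integral, and it can be integrated column by column. The two determinants of \cite{DAES} appear only at the end, when the series is recognized as a binomial series minus its first terms.
\item The series is regular at $\eta=0$. Hence no constant has to be carried along. The overall factor is fixed once, by the total mass of the null law.
\end{enumerate}

The individual devices are known. For non-singular matrices, the likelihood ratio series is the rank-one case of a formula of James \cite{James}. It appears in Dharmawansa and Johnstone \cite{DJ}, who also complete such a series by adding a polynomial. Computing spherical moments from Gaussian ones is a familiar trick \cite{Folland}, and the exchange of $m$ and $n$ under the null is classical \cite{Muirhead}. Identity \eqref{bialt} below is the one-row case of the bialternant formula \cite[Sec.~I.3]{Macdonald}. Absorbing characteristic polynomials into a larger Vandermonde determinant follows Br\'ezin and Hikami \cite{BH} (see also \cite{BDS}), and integration column by column is Andr\'eief's argument \cite{Andreief}. Our contribution is to combine these into a direct proof, in which each of them is carried out in full.

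Section II sets up the model. Section III states the joint density and the c.d.f., and Section IV derives the receiver operating characteristic (ROC) for $p=m$. Section V concludes. The two appendices contain the proof of the main theorem.

{\it Notation}: We write $(\cdot)^\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, $(a)_k=a(a+1)\cdots(a+k-1)$, and $\Delta_n(\mathbf{y})=\prod_{i<j}(y_j-y_i)$. The law of $\sum_{k=1}^n\mathbf{x}_k\mathbf{x}_k^\dagger$, for independent $\mathbf{x}_k\sim\mathcal{CN}_m(\mathbf{0},\boldsymbol{\Sigma})$, is $\mathcal{CW}_m(n,\boldsymbol{\Sigma})$, whether or not $n\geq m$. Throughout,
\begin{align*}
\alpha=p-m,\qquad \beta=m-n,\qquad c_\eta=\frac{\eta}{1+\eta}.
\end{align*}
The determinant $\det[a_i\;\;b_{i,j}]$ has order $\alpha+1$. Its first column is $(a_i)$, and its columns $j=2,\ldots,\alpha+1$ are $(b_{i,j})$. The determinant $\det[f_1(y_j),\ldots,f_n(y_j)]$ has order $n$, and its $j$th row is the one displayed. Empty products and determinants equal one. The letter $C$ denotes a constant that depends only on $(m,n,p)$ and may change from line to line.

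\section{Problem Formulation}

The detector observes $n$ independent copies of
\begin{align*}
\mathbf{x}=\sqrt{\rho}\,\mathbf{h}s+\mathbf{n},
\end{align*}
where $\mathbf{h}\in\mathbb{C}^m$ is non-zero, and $s\sim\mathcal{CN}(0,1)$ is independent of $\mathbf{n}\sim\mathcal{CN}_m(\mathbf{0},\boldsymbol{\Sigma})$, with $\boldsymbol{\Sigma}$ positive definite. It also has $p$ further independent copies of $\mathbf{n}$. We assume that $p\geq m>n\geq1$. Let $\widehat{\boldsymbol{\Sigma}}_s$ and $\widehat{\boldsymbol{\Sigma}}_n$ be the two sample covariance matrices. The hypothesis $\rho=0$ is rejected when the largest eigenvalue of $\widehat{\boldsymbol{\Sigma}}_n^{-1}\widehat{\boldsymbol{\Sigma}}_s$ exceeds a threshold $\lambda_{\rm th}>0$.

Multiplying every sample by $\boldsymbol{\Sigma}^{-1/2}$ leaves this statistic unchanged. It is therefore distributed as $(p/n)\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of $\mathbf{F}=\mathbf{B}^{-1/2}\mathbf{A}\mathbf{B}^{-1/2}$ and
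\begin{align}\label{model}
\mathbf{A}\sim\mathcal{CW}_m(n,\mathbf{I}_m+\eta\mathbf{s}\mathbf{s}^\dagger),\qquad
\mathbf{B}\sim\mathcal{CW}_m(p,\mathbf{I}_m)
\end{align}
are independent. Here $\|\mathbf{s}\|=1$, and $\eta$ equals the signal-to-noise ratio $\gamma=\rho\,\mathbf{h}^\dagger\boldsymbol{\Sigma}^{-1}\mathbf{h}$. Our task is to compute
\begin{align*}
F^{(\alpha)}_{\lambda_{\max}}(x;\eta)=\Pr(\lambda_{\max}\leq x).
\end{align*}

\section{C.D.F. of the Maximum Eigenvalue}

\subsection{Preliminaries}

We quote one eigenvalue density, that of the Jacobi unitary ensemble \cite{James}, \cite[Sec.~3.6]{Forrester}. It involves neither a spike nor a singular matrix.

\begin{thm}\label{jue}
Let $\mathbf{W}_1\sim\mathcal{CW}_n(n+a,\mathbf{I}_n)$ and $\mathbf{W}_2\sim\mathcal{CW}_n(n+b,\mathbf{I}_n)$ be independent, where $a,b\geq0$ are integers. The unordered eigenvalues of $(\mathbf{W}_1+\mathbf{W}_2)^{-1}\mathbf{W}_1$ have a density on $(0,1)^n$ proportional to $\Delta_n^2(\mathbf{y})\prod_{j=1}^n y_j^a(1-y_j)^b$.
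\end{thm}

The c.d.f.\ is expressed in terms of Jacobi polynomials and the Gauss function ${}_2F_1$, taken on its principal branch. The textbook facts that we use about them are in \cite[Ch.~2]{AAR}.

\begin{defn}
The Jacobi polynomial of degree $N\geq0$ is
\begin{align*}
P_N^{(a,b)}(x)=\frac{(a+1)_N}{N!}\,{}_2F_1\left(-N,N+a+b+1;a+1;\frac{1-x}{2}\right),
\end{align*}
and $P_N^{(a,b)}=0$ for $N<0$. We abbreviate
\begin{align}\label{qdef}
q_N(v)=P_N^{(0,\beta)}(2v-1)=\sum_{k=0}^N\frac{(-N)_k(N+\beta+1)_k}{(k!)^2}(1-v)^k .
\end{align}
\end{defn}

Differentiating \eqref{qdef} term by term gives
\begin{align}\label{qder}
q_N^{(b)}(v)=(N+\beta+1)_b\,P_{N-b}^{(b,\beta+b)}(2v-1).
\end{align}
Integrating it term by term, with the beta integral and the Chu--Vandermonde sum ${}_2F_1(-N,b;c;1)=(c-b)_N/(c)_N$, gives, for integers $\ell\geq0$,
\begin{align}\label{mom}
\int_0^1v^\ell q_N(v)\,\dd v=\frac{{}_2F_1(-N,N+\beta+1;\ell+2;1)}{\ell+1}=\frac{(\ell-\beta-N+1)_N}{(\ell+1)_{N+1}}.
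\end{align}
In particular, this moment vanishes when $\beta\leq\ell<\beta+N$. Finally, a special case of Euler's integral is
\begin{align}\label{euler}
\int_0^1\frac{v^k\,\dd v}{(1-\zeta v)^a}=\frac{{}_2F_1(a,k+1;k+2;\zeta)}{k+1},\qquad \zeta<1,\quad k=0,1,\ldots
\end{align}

\subsection{The Finite Dimensional C.D.F.}

The spike enters through the power series
\begin{align}\label{phidef}
\varphi(\tau)=\sum_{k=0}^\infty\frac{(n+p+k-1)!}{(m+k-1)!}\,\tau^k,\qquad |\tau|<1 .
\end{align}

\begin{lem}\label{dens}
In the model \eqref{model}, let $p\geq m>n\geq1$ and $\eta\geq0$. Let $\lambda_1,\ldots,\lambda_n$ be the unordered non-zero eigenvalues of $\mathbf{F}$. The variables $y_j=\lambda_j/(1+\lambda_j)$ have the joint density
\begin{align}\label{jpdf}
\frac{C}{(1+\eta)^n}\,\Delta_n(\mathbf{y})\prod_{j=1}^n(1-y_j)^\alpha\,
\det\left[y_j^{\beta},\,y_j^{\beta+1},\ldots,\,y_j^{m-2},\,y_j^{m-1}\varphi(c_\eta y_j)\right]
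\end{align}
on $(0,1)^n$. For $n=1$, the determinant consists of its last entry.
\end{lem}
\begin{IEEEproof}
The proof is given in Appendix \ref{appA}.
\end{IEEEproof}

Integrating \eqref{jpdf} over a cube yields the main theorem. Its second formula, \eqref{main}, is \cite[Theorem 3]{DAES}.

\begin{thm}\label{cdf}
In the model \eqref{model}, let $p\geq m>n\geq1$, $x>0$, and $t=x/(1+x)$. For every $\eta\geq0$,
\begin{align}\label{one}
F^{(\alpha)}_{\lambda_{\max}}(x;\eta)=\frac{\mathcal{K}_\alpha(m,n)}{(1+\eta)^n}\,t^{np}\det\left[\Lambda_i(c_\eta t)\;\;\;\Psi_{i,j}(t)\right],
\end{align}
where
\begin{align*}
\Lambda_i(\tau)&=\int_0^1v^{m-1}\varphi(\tau v)\,q_{n+i-2}(v)\,\dd v,\\
\Psi_{i,j}(t)&=(m+i-1)_{j-2}\,P_{n+i-j}^{(j-2,\,m-n+j-2)}\left(\frac2t-1\right),\\
\mathcal{K}_\alpha(m,n)&=\frac1{(n-1)!}\prod_{j=1}^\alpha\frac{(m+n+j-2)!}{(m+n+2j-2)!}.
\end{align*}
For every $\eta>0$,
\begin{align}\label{main}
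F^{(\alpha)}_{\lambda_{\max}}(x;\eta)=\frac{\mathcal{K}_\alpha(m,n)}{(1+\eta)^n}\Bigg\{&
\frac{(n+\alpha)!\,t^{n(\alpha+m)-m+1}}{c_\eta^{m-1}(1-c_\eta t)^{n+\alpha+1}}
\det\left[\Omega_i^{(\alpha)}(t,\eta)\;\;\;\Psi_{i,j}(t)\right]\nonumber\\
&+\frac{(-1)^n}{c_\eta^n}\,t^{n(m+\alpha-1)}
\det\left[(-1)^{i-1}\Phi_i^{(\alpha)}(t,\eta)\;\;\;\Psi_{i,j}(t)\right]\Bigg\},
\end{align}
where
\begin{align*}
\Phi_i^{(\alpha)}(t,\eta)&=\sum_{k=0}^{m-n-1}\frac{(m+\alpha-k-1)!\,(n+k+i-2)!}{k!\,(m+i-k-2)!\,c_\eta^kt^k},\\
\Omega_i^{(\alpha)}(t,\eta)&=\frac{(n+i-2)!}{(m+i-2)!}\sum_{k=0}^{n+i-2}\frac{(-1)^k(m+i+k-2)!}{(n+i-2-k)!\,k!\,(k+1)!}\\
&\hspace{3.5cm}\times{}_2F_1\left(n+\alpha+1,k+1;k+2;\frac{-t\eta}{1+\eta(1-t)}\right).
\end{align*}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix \ref{appB}.
\end{IEEEproof}

\begin{rk}
In \cite[Theorem 3]{DAES}, the factor $1/(n-1)!$ of $\mathcal{K}_\alpha(m,n)$ is printed inside the product. Read literally, that constant gives total mass $[(n-1)!]^{1-\alpha}$. This is only a misprint, since the case $\alpha=0$ in \cite[Corollary 2]{DAES} uses the constant stated here.
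\end{rk}

The null c.d.f., which is \cite[Theorem 4]{DAES}, needs no separate derivation.

\begin{cor}\label{null}
Under the assumptions of Theorem \ref{cdf},
\begin{align*}
F^{(\alpha)}_{\lambda_{\max}}(x;0)=\prod_{k=1}^\alpha\frac{(m+n+k-1)!}{(m+n+2k-2)!}\;t^{np}\det\left[\Psi_{i+1,j+1}(t)\right]_{i,j=1,\ldots,\alpha}.
\end{align*}
\end{cor}
\begin{IEEEproof}
By \eqref{mom}, $\Lambda_1(0)=(n-1)!\,(m+n)_\alpha$ and $\Lambda_i(0)=0$ for $i\geq2$. Expand \eqref{one} along its first column.
\end{IEEEproof}

For $p=m$, the two sums in \cite[Corollary 2]{DAES} collapse to one term.

\begin{cor}\label{alpha0}
For $p=m>n\geq1$, $\eta\geq0$, and $x>0$,
\begin{align}\label{closed}
F^{(0)}_{\lambda_{\max}}(x;\eta)=\left(\frac{x}{1+x}\right)^{mn}\left(1+\frac{\eta}{1+x}\right)^{-n}.
\end{align}
\end{cor}
\begin{IEEEproof}
By \eqref{phidef} and \eqref{mom},
\begin{align*}
\Lambda_1(\tau)=\sum_{k=0}^\infty(m+k)_n\frac{(k+1)_{n-1}}{(m+k)_n}\,\tau^k=\frac{(n-1)!}{(1-\tau)^n}.
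\end{align*}
Insert this in \eqref{one}, and use $(1+\eta)(1-c_\eta t)=1+\eta/(1+x)$.
\end{IEEEproof}

Formula \eqref{closed} is the same as the one for $n\geq m$ in \cite[eq.~(21)]{CDAT}. It can also be read off from the matrix argument series in \cite[Corollary 2]{SH}.

\section{ROC of the Largest Generalized Eigenvalue}

With $x=n\lambda_{\rm th}/p$, the test has false alarm probability $P_F=1-F^{(\alpha)}_{\lambda_{\max}}(x;0)$ and detection probability $P_D=1-F^{(\alpha)}_{\lambda_{\max}}(x;\gamma)$. Thus \eqref{one} parametrizes the ROC. When $p=m$, the threshold is easily eliminated.

\begin{cor}
For $p=m>n\geq1$, $\gamma\geq0$, and $P_F\in(0,1)$,
\begin{align}\label{roc}
P_D=1-\frac{1-P_F}{\left[1+\gamma-\gamma(1-P_F)^{1/(mn)}\right]^n}.
\end{align}
If $n$ and $P_F$ are fixed, $p=m\to\infty$, and $\gamma/m\to c\in[0,\infty)$, then
\begin{align}\label{roclim}
P_D\to1-\frac{1-P_F}{\left[1-\frac cn\ln(1-P_F)\right]^n}.
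\end{align}
\end{cor}
\begin{IEEEproof}
By \eqref{closed}, $1-P_F=t^{mn}$ and $1-P_D=t^{mn}(1+\gamma-\gamma t)^{-n}$, which gives \eqref{roc}. The limit follows from $m[1-(1-P_F)^{1/(mn)}]\to-\frac1n\ln(1-P_F)$.
\end{IEEEproof}

The profile \eqref{roc} is given in \cite{DAES} for $n=1$, and in \cite{CDAT} for $n\geq m$. The limit \eqref{roclim} is the one computed in \cite[Appendix D]{DAES}.

\section{Conclusion}

For $p\geq m>n$, the c.d.f.\ of the largest eigenvalue of a single spiked complex $F$-matrix follows from the Jacobi ensemble by elementary steps. The rank deficiency causes no difficulty once one works with the Gaussian data matrix, which always has a density. The spike alters one column of a determinant, so a single calculation serves both hypotheses. When $p=m$, the c.d.f.\ and the ROC have the same elementary form as they do with $n\geq m$ samples.

\appendices

\section{Proof of the Joint Density}\label{appA}

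\emph{The eigenvalues as functions of a subspace.}
By unitary invariance, we may take $\mathbf{s}$ to be the first coordinate vector. Let $\mathbf{P}$ be the projection onto the first $n$ coordinates of $\mathbb{C}^{n+p}$. Let $\mathbf{Z}=(\mathbf{z}_1\;\cdots\;\mathbf{z}_m)$ have independent columns in $\mathbb{C}^{n+p}$, with $\mathbf{z}_1\sim\mathcal{CN}(\mathbf{0},\mathbf{I}+\eta\mathbf{P})$ and the others $\mathcal{CN}(\mathbf{0},\mathbf{I})$. Reading $\mathbf{Z}$ by rows shows that
\begin{align*}
\mathbf{A}=\mathbf{Z}^\dagger\mathbf{P}\mathbf{Z},\qquad\mathbf{B}=\mathbf{Z}^\dagger(\mathbf{I}-\mathbf{P})\mathbf{Z}
\end{align*}
realize \eqref{model}. Let $V$ be the column space of $\mathbf{Z}$. The columns of $\mathbf{W}=\mathbf{Z}(\mathbf{Z}^\dagger\mathbf{Z})^{-1/2}$ are an orthonormal basis of $V$, and $\mathbf{W}^\dagger\mathbf{P}\mathbf{W}$ is similar to $(\mathbf{A}+\mathbf{B})^{-1}\mathbf{A}$. Hence the Hermitian form $\mathbf{v}\mapsto\|\mathbf{P}\mathbf{v}\|^2$ on $V$ has the eigenvalues $y_1,\ldots,y_n,0,\ldots,0$. Equivalently, the $y_j$ are the non-zero eigenvalues of $\mathbf{P}\boldsymbol{\Pi}_V$, where $\boldsymbol{\Pi}_V=\mathbf{W}\mathbf{W}^\dagger$ projects onto $V$.

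\emph{The null law.}
For $\eta=0$, the subspace $V$ is uniformly distributed. Thus $\boldsymbol{\Pi}_V$ has the law of $\mathbf{U}\mathbf{P}'\mathbf{U}^\dagger$, where $\mathbf{U}$ is Haar unitary and $\mathbf{P}'$ projects onto the first $m$ coordinates. The matrices $\mathbf{P}\,\mathbf{U}\mathbf{P}'\mathbf{U}^\dagger$ and $\mathbf{P}'\,\mathbf{U}^\dagger\mathbf{P}\mathbf{U}$ have the same eigenvalues. The second one arises from the same construction with $(m,n,p)$ replaced by $(n,m,n+\alpha)$, that is, from independent $\mathcal{CW}_n(m,\mathbf{I}_n)$ and $\mathcal{CW}_n(n+\alpha,\mathbf{I}_n)$ matrices. By Theorem \ref{jue}, the null density of $\mathbf{y}$ is therefore
\begin{align}\label{nulldens}
C\,\Delta_n^2(\mathbf{y})\prod_{j=1}^ny_j^\beta(1-y_j)^\alpha .
\end{align}

\emph{The change of measure.}
The density of $\mathbf{Z}$ is $(1+\eta)^{-n}\exp(c_\eta\|\mathbf{P}\mathbf{z}_1\|^2)$ times its null density. Writing $\E_0$ for the null expectation, we see that the law of $V$ has likelihood ratio $(1+\eta)^{-n}L$, where
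\begin{align*}
L=\E_0\left[\exp\left(c_\eta\|\mathbf{P}\mathbf{z}_1\|^2\right)\,\middle|\,V\right].
\end{align*}

Put $\mathbf{u}=\mathbf{z}_1/\|\mathbf{z}_1\|$. Under the null, $\|\mathbf{z}_1\|^2$ is a gamma variable with $k$th moment $(n+p)_k$. It is independent of $(\mathbf{u},\mathbf{z}_2,\ldots,\mathbf{z}_m)$, and hence of $(\mathbf{u},V)$. Given $V$, the vector $\mathbf{u}$ is uniform on the unit sphere of $V$. Indeed, the law of $(\mathbf{u},V)$ is unitarily invariant, and there is only one such law, because the unitary group acts transitively on these pairs.

A standard Gaussian vector $\mathbf{g}$ of $V$ also has a uniform direction and an independent length, but the $k$th moment of $\|\mathbf{g}\|^2$ is $(m)_k$. Expanding the exponential, whose terms are non-negative, we obtain
\begin{align}\label{LR}
L=\sum_{k=0}^\infty\frac{(n+p)_k}{(m)_k}\,c_\eta^k\,h_k,\qquad h_k=\frac1{k!}\,\E\left[\|\mathbf{P}\mathbf{g}\|^{2k}\,\middle|\,V\right].
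\end{align}
In an eigenbasis of the form, $\|\mathbf{P}\mathbf{g}\|^2=\sum_{j=1}^ny_j|g_j|^2$, where the $|g_j|^2$ are independent exponential variables of mean one. So, for $|\tau|<1$,
\begin{align}\label{bialt}
\sum_{k=0}^\infty h_k\tau^k=\prod_{j=1}^n\frac1{1-\tau y_j}
=\frac1{\Delta_n(\mathbf{y})}\det\left[1,\,y_j,\ldots,\,y_j^{n-2},\,\frac{y_j^{n-1}}{1-\tau y_j}\right].
\end{align}
To check the second equality, multiply row $j$ by $1-\tau y_j$. Then, working from right to left, add $\tau$ times each column to the one before it. The result is the Vandermonde matrix.

Comparing coefficients in \eqref{bialt} gives $\Delta_n(\mathbf{y})h_k=\det[1,y_j,\ldots,y_j^{n-2},y_j^{n-1+k}]$. By \eqref{LR} and \eqref{phidef},
\begin{align*}
\Delta_n(\mathbf{y})\,L=\frac{(m-1)!}{(n+p-1)!}\det\left[1,\,y_j,\ldots,\,y_j^{n-2},\,y_j^{n-1}\varphi(c_\eta y_j)\right].
\end{align*}
Since $L$ depends on $V$ only through $\mathbf{y}$, the density of $\mathbf{y}$ is $(1+\eta)^{-n}L$ times \eqref{nulldens}. Moving $y_j^\beta$ into row $j$ gives \eqref{jpdf}. \hfill$\blacksquare$

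\section{Proof of the C.D.F. of the Maximum Eigenvalue}\label{appB}

\emph{The integration.}
The event $\lambda_{\max}\leq x$ says that every $y_j\leq t$. Put $y_j=tv_j$ in \eqref{jpdf}, and set $w=1/t$ and $\tau=c_\eta t$. The total power of $t$ is $n+n(n-1)+n\beta+n\alpha=np$, so
\begin{align}\label{cube}
F^{(\alpha)}_{\lambda_{\max}}(x;\eta)=\frac{C\,t^{np}}{(1+\eta)^n}\int_{[0,1]^n}D(\mathbf{v})
\det\left[v_j^\beta,\ldots,v_j^{m-2},v_j^{m-1}\varphi(\tau v_j)\right]\dd\mathbf{v},
\end{align}
where $D(\mathbf{v})=\Delta_n(\mathbf{v})\prod_{j}(w-v_j)^\alpha$. Let $\mathbf{q}$ be the column vector with entries $q_N$, $N=0,\ldots,n+\alpha-1$. Then
\begin{align}\label{big}
D(\mathbf{v})=C\det\left(\mathbf{q}(v_1)\;\cdots\;\mathbf{q}(v_n)\;\;\mathbf{q}(w)\;\;\mathbf{q}'(w)\;\cdots\;\mathbf{q}^{(\alpha-1)}(w)\right).
\end{align}
Indeed, subtracting multiples of earlier rows replaces each $q_N(v)$ by its leading coefficient times $(v-w)^N$. The column $\mathbf{q}^{(b)}(w)$ then has a single non-zero entry, a constant, in row $N=b$. Up to a non-zero constant, the remaining minor is $\det[(v_j-w)^\alpha,\ldots,(v_j-w)^{\alpha+n-1}]=(-1)^{n\alpha}D(\mathbf{v})$.

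Since $D$ is alternating, the $n!$ terms of the determinant displayed in \eqref{cube} contribute equally. We may therefore keep only its diagonal term,
\begin{align*}
v_1^{\beta}\,v_2^{\beta+1}\cdots v_{n}^{m-1}\,\varphi(\tau v_n).
\end{align*}
Each $v_j$ occurs in just one column of \eqref{big}, so we can integrate column by column. For $j<n$, column $j$ acquires the constant entries $\int_0^1v^{\beta+j-1}q_N(v)\,\dd v$, which vanish for $N\geq j$ by \eqref{mom}. The matrix is thus block triangular, with a constant upper left block of order $n-1$. The other diagonal block occupies the rows $N=n+i-2$, $i=1,\ldots,\alpha+1$. Its first column is $\Lambda_i(\tau)$. By \eqref{qder}, its other entries are $q_{n+i-2}^{(j-2)}(w)=\Psi_{i,j}(t)$. This proves \eqref{one} with some constant $C$ in place of $\mathcal{K}_\alpha(m,n)$.

\emph{The constant.}
Take $\eta=0$ and let $t\to1$, so that the c.d.f.\ tends to one. By \eqref{mom}, $\Lambda_1(0)=(n-1)!\,(m+n)_\alpha$ and $\Lambda_i(0)=0$ for $i\geq2$. Hence
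\begin{align*}
1=C\,(n-1)!\,(m+n)_\alpha\det\left[q_{n+a}^{(b)}(1)\right]_{a,b=0,\ldots,\alpha-1}.
\end{align*}
With $\mu_N=N(N+\beta+1)$, formula \eqref{qdef} gives
\begin{align*}
q_N^{(b)}(1)=\frac1{b!}\prod_{\ell=0}^{b-1}(N-\ell)(N+\ell+\beta+1)=\frac1{b!}\prod_{\ell=0}^{b-1}(\mu_N-\mu_\ell).
\end{align*}
This is a polynomial of degree $b$ in $\mu_N$, with leading coefficient $1/b!$. The last determinant is therefore of Vandermonde type, and equals
\begin{align*}
\prod_{0\leq a<b<\alpha}\frac{\mu_{n+b}-\mu_{n+a}}{b-a}
=\prod_{0\leq a<b<\alpha}(m+n+a+b+1)
=\prod_{j=1}^\alpha\frac{(m+n+2j-2)!}{(m+n+j-1)!}.
\end{align*}
As $(m+n)_\alpha=\prod_{j=1}^\alpha(m+n+j-1)$, we get $C=\mathcal{K}_\alpha(m,n)$. This proves \eqref{one}.

\emph{The two determinants.}
Let $\eta>0$, so that $0<\tau<1$. Putting $\ell=m-1+k$ in \eqref{phidef} exhibits the tail of a binomial series:
\begin{align}\label{tail}
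(\tau v)^{m-1}\varphi(\tau v)=\frac{(n+\alpha)!}{(1-\tau v)^{n+\alpha+1}}-\sum_{\ell=0}^{m-2}\frac{(n+\alpha+\ell)!}{\ell!}(\tau v)^\ell .
\end{align}
We integrate \eqref{tail} against $q_N$, where $N=n+i-2$. The left side gives $\tau^{m-1}\Lambda_i(\tau)$.

For the first term on the right, insert \eqref{qdef} and replace $v$ by $1-v$. With $\zeta=-\tau/(1-\tau)=-t\eta/(1+\eta(1-t))$, formula \eqref{euler} yields
\begin{align*}
\int_0^1\frac{q_N(v)\,\dd v}{(1-\tau v)^{n+\alpha+1}}
&=\frac1{(1-\tau)^{n+\alpha+1}}\sum_{k=0}^N\frac{(-N)_k(m+i-1)_k}{(k!)^2}\int_0^1\frac{v^k\,\dd v}{(1-\zeta v)^{n+\alpha+1}}\\
&=\frac{\Omega_i^{(\alpha)}(t,\eta)}{(1-\tau)^{n+\alpha+1}}.
\end{align*}

In the finite sum in \eqref{tail}, the terms with $\ell\geq\beta$ integrate to zero by \eqref{mom}, because $\ell\leq m-2<\beta+N$. For the others, write $\ell=\beta-1-k$ with $0\leq k\leq\beta-1$. Then $n+\alpha+\ell=m+\alpha-k-1$, and \eqref{mom} reads
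\begin{align*}
\frac1{\ell!}\int_0^1v^\ell q_N(v)\,\dd v=\frac{(-k-N)_N}{(\ell+N+1)!}=(-1)^{n+i}\frac{(n+k+i-2)!}{k!\,(m+i-k-2)!}.
\end{align*}
The finite sum thus integrates to $(-1)^{n+i}\tau^{\beta-1}\Phi_i^{(\alpha)}(t,\eta)$. Dividing by $\tau^{m-1}$, we find
\begin{align*}
\Lambda_i(\tau)=\frac{(n+\alpha)!\;\Omega_i^{(\alpha)}(t,\eta)}{\tau^{m-1}(1-\tau)^{n+\alpha+1}}+\frac{(-1)^n}{\tau^n}\,(-1)^{i-1}\Phi_i^{(\alpha)}(t,\eta).
\end{align*}
Since the determinant in \eqref{one} is linear in its first column, and $\tau=c_\eta t$, formula \eqref{main} follows. \hfill$\blacksquare$

\end{document}
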